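# Consistency Distillation as Deduplication: Smooth Students with a Robust Loss Recover the Population Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models reproduce samples that are repeated in their training data. Jiang and Zou (2026) observed that consistency distillation suppresses these copies, and that sample quality is largely preserved unless the teacher memorizes heavily. We prove results of this kind in a nonparametric model. The training distribution consists of a population law and $n$ repeated samples from it, with repetition rates at most $\varepsilon$. The population may be multimodal, but it must lie near a sphere and give little mass to every ball of a fixed relative radius. The teacher is the exact diffusion model of the training distribution. The student minimizes the consistency loss under a bound on its normalized mean Jacobian norm, which may grow almost like $(\log n)^{1/4}$.

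For the unsquared Euclidean loss and $\varepsilon<1/2$, the student approximates the *population* flow map within a constant factor of the best error in its class, plus a term that vanishes as $n\to\infty$. With a clipped loss, the same holds for every $\varepsilon<1$. So whenever its class can approximate that map, the student stops copying and samples the population. For uniform data on a high-dimensional sphere, with polynomially many repeated samples, we locate both limits of the effect. Recovery under the Euclidean loss ends exactly at $\varepsilon=2-\sqrt2$, and copying returns at Jacobian budget $(\log n)^{1/2+o(1)}$.

## 1 Introduction

Repeated training data are a main cause of copying in diffusion models (Somepalli et al., 2023). Better score estimation does not help here. If a set of images makes up a fifth of the training stream, a perfect model of that stream returns one of them a fifth of the time.

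Jiang and Zou (2026) found that consistency distillation changes this behavior. Their students copy less than their teachers, including when repetition is confined to a few classes. Students of moderately memorizing teachers keep or improve sample quality, while students of heavily memorizing teachers lose it. Their explanation studies the curvature of a random feature loss at one noise level, and it does not determine what the student generates.

That a smooth one-step generator cannot output many isolated points is a consequence of Gaussian isoperimetry. The harder issue is what it outputs instead. A constant fraction of its training targets are copies, and these could blur its samples or distort the weights of its modes. We therefore ask:

<p align="center"><em>Can a student discard what its teacher memorized and lose nothing else?</em></p>

We show that it can. We work with an exact teacher, idealize the non-repeated data as a population law, and study near-minimizers of the consistency loss under a Jacobian budget. Our contributions are as follows.

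- **Memorization is removed with no asymptotic bias.** We prove a dimension-free oracle inequality for populations that satisfy a thin-shell condition and a small-ball condition (Theorem 4.2). It compares the student with the best approximation of the population flow map in its class. It covers repetition rates below $1/2$ for the Euclidean loss and below $1$ for a clipped loss. The rate may differ between separated classes.
- **The effect has two sharp limits.** For uniform spherical data and the Euclidean loss, the student recovers the population if and only if $\varepsilon\le 2-\sqrt2$. Beyond that rate it still does not copy, but its samples shrink by an explicit factor. A student whose budget is much larger than $\sqrt{\log n}$ inherits all of the teacher's copying (Theorem 4.5).
- **A mechanism in the space of seeds.** Under the assumptions of Theorem 4.2, the sample that the population model generates from a seed $z$ is generated by the teacher from a seed at expected distance $o(1)$ from $z$ (Theorem 5.3). This holds although the two models disagree on a constant fraction of seeds. To a smooth student, the copies therefore look like evenly scattered outliers.

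## 2 Related Work

**Memorization in diffusion models.** Biroli et al. (2024) describe the collapse of trajectories onto training points through a random energy model. Our estimates concern this transition, and the computation for large students in Appendix A.5 follows their picture. George et al. (2025), Bonnaire et al. (2025) and Latourelle-Vigeant et al. (2026) analyze memorization by random feature and kernel score models, without distillation. Agarwal and Kim (2026) regress a one-step network onto a fully memorizing flow map for categorical data. They give experimental evidence that it falls back on the population flow map. We prove such a statement for partial memorization; their setting is outside our assumptions.

**Consistency distillation.** Consistency models are due to Song et al. (2023), and the pseudo-Huber loss was brought to them by Song and Dhariwal (2024). Statistical guarantees such as those of Dou et al. (2024) rest on a teacher or an empirical measure that is close to the population. Our teacher stays a constant relative distance away from it. Jiang and Zou (2026) is the closest work, and our data model idealizes their experiments with repeated images.

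**Transport maps and robust losses.** Chewi et al. (2025) bound the difference between two probability flow maps by a relative Fisher information, under regularity assumptions. Our two maps are not close, so we compare seeds instead. The contraction of the inverse flow that we use is the mechanism behind the reverse Lipschitz bounds of Mikulincer and Shenfeld (2023). We also use stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022) and truncation of the information density (Han and Verdú, 1993). Salmona et al. (2022) apply isoperimetry to limit Lipschitz generators. The resistance of unsquared losses to outliers is classical (Lopuhaä and Rousseeuw, 1991; Chan and Esedoḡlu, 2005; Lehtinen et al., 2018). Our main work is to show that the probability flow turns repeated data into outliers of this kind and leaves the remaining targets intact.

## 3 Definitions and Preliminaries

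### 3.1 Score Matching and the Probability Flow

Let $\gamma=\mathcal N(0,I_d)$ and $\xi\sim\gamma$. The Ornstein–Uhlenbeck process has marginals $e^{-t}x+\sqrt{\Delta_t}\,\xi$ with $\Delta_t=1-e^{-2t}$. Dividing by $\sqrt{\Delta_t}$ gives
$$
y=bx+\xi,\qquad b=e^{-t}/\sqrt{\Delta_t}.
$$
For a compactly supported law $\mu$ of $x$, let $\mu_b$ be the law of $y$. Exact score matching yields the denoiser $m_b^\mu(y)=\mathbb E[x\mid y]$. In these coordinates the probability flow ODE is
$$
\frac{dY_b}{db}=m_b^\mu(Y_b),\qquad Y_0=z. \tag{1}
$$
Its solution map $\Psi_b^\mu$ is a diffeomorphism that pushes $\gamma$ to $\mu_b$. We call $z$ the *seed*. Sampling stops at a level $B$, the reciprocal of the smallest noise scale. The output $\Psi_B^\mu(z)/B$ has the law of $x+\xi/B$.

### 3.2 Training Data with Repeated Samples

Let $P$ be a population law on the ball of radius $R$. Draw *anchors* $x_1,\dots,x_n$ independently from $P$. Given a repetition rate $a:\mathbb R^d\to[0,\varepsilon]$ with $0<\varepsilon<1$, the training distribution is
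$$
T=\frac1{c_T}\Big[(1-a)P+\frac1n\sum_{i=1}^n a(x_i)\,\delta_{x_i}\Big], \tag{2}
$$
where $c_T$ normalizes the mass. For $a\equiv\varepsilon$ this is $(1-\varepsilon)P+\frac\varepsilon n\sum_i\delta_{x_i}$. The teacher's flow map and the population flow map are
$$
F=\Psi_B^T/B,\qquad G=\Psi_B^P/B.
$$

### 3.3 Consistency Distillation

Fix any grid $0=b_0<\dots<b_K=B$. A student is a tuple $(f_0,\dots,f_{K-1})$ with boundary condition $f_K(y)=y/B$. Its one-step generator is $f=f_0$. The loss is evaluated on noised training data, with the exact teacher step as target:
$$
L_{\rm CD}=\sum_{k=0}^{K-1}\mathbb E_{y\sim T_{b_k}}\,\rho\Big(\frac1R\Big|f_k(y)-f_{k+1}\big(\Psi^T_{b_{k+1}}(\Psi^T_{b_k})^{-1}(y)\big)\Big|\Big). \tag{3}
$$
Unless stated otherwise, $\rho:[0,\infty)\to[0,\infty)$ is continuous, concave and nondecreasing, and vanishes only at $0$.

A student has *budget* $\kappa\ge1$ if each $f_k$ with $k<K$ is locally Lipschitz and satisfies
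$$
|f_k|\le2R,\qquad \mathbb E_{T_{b_k}}\|\nabla f_k\|_{\rm F}\le\kappa R.
$$
Let $\mathcal F_\kappa$ be the class of generators with budget $\kappa$. Since $T_0=\gamma$, it does not depend on the anchors. For scale, when $R=\sqrt d$ the identity map clipped to radius $R$ has budget $1$.

A student is *$\eta$-optimal* if it has budget $\kappa$ and its loss is within $\eta$ of the infimum over such students. Students may depend measurably on the anchors.

The teacher's own denoiser meets this budget at most noise levels. The localization identity $\frac{d}{d(b^2)}\mathbb E\operatorname{tr}\operatorname{Cov}(x\mid y)=-\mathbb E\|\operatorname{Cov}(x\mid y)\|_{\rm F}^2$ and the formula $\nabla m_b^T=b\operatorname{Cov}(x\mid y)$ give
$$
\int_0^\infty\mathbb E_{T_b}\|\nabla m^T_b\|_{\rm F}^2\,\frac{db}{b}\le \frac{R^2}2.
$$
So the denoiser exceeds budget $\kappa$ only on a set of levels of logarithmic measure at most $1/(2\kappa^2)$, however much the teacher copies.

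## 4 Memorization and Generation Quality of the Student

### 4.1 Setup

Throughout, $\Lambda=\log n$.

**Assumption 4.1.** There are $r\in(0,R]$ and an integer $J$ such that the following hold.

1. *Thin shell.* $R^2(1-\Lambda^{-1/2})\le|x|^2\le R^2$ for $P$-almost every $x$.
2. *Small balls.* $B\ge24\sqrt d/r$, and every closed ball of radius $r$ has $P$-mass at most $\beta=1/(n^3RB)$.
3. *Repetition by class.* $P$ is concentrated on at most $J$ classes whose convex hulls are pairwise at distance at least $r$, and $a$ is constant on each class.

The first condition holds for normalized data. The second makes copies distinguishable from fresh samples. The third is empty when $a$ is constant, since we may take $J=1$. No density, log-concavity or smoothness of the score is assumed.

The constants $C,c,n_0$ depend only on $R/r$, $J$, $\varepsilon$ and $\rho$. The *memorization ratio* of a generator is
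$$
\operatorname{Mem}(f)=\Pr\big(\min_i|f(z)-x_i|\le r/2\big),
$$
where the probability is over the anchors and the seed. The best error available to the student class is
$$
A_\kappa=\inf_{g\in\mathcal F_\kappa}\mathbb E\,\rho\big(|g(z)-G(z)|/R\big).
$$
The loss enters through the number
$$
\theta=\sup_{0<u\le4}\frac{\rho(\tau+u)-\rho(\tau)}{\rho(u)}\in[0,1],\qquad \tau=\frac r{4R}.
$$

### 4.2 Removing Memorization without Losing Quality

**Theorem 4.2.** *Let Assumption 4.1 hold, with $(1+\theta)\varepsilon<1$ and $n\ge n_0$. For every grid and every $\kappa\ge1$, the generator $f$ of every $\eta$-optimal student satisfies*
$$
\mathbb E\,\rho\Big(\frac{|f(z)-G(z)|}{R}\Big)\le C\Big[A_\kappa+\eta+\rho\big(\sqrt{\kappa\delta_n}\big)\Big],\qquad \delta_n=\Big(\frac{\log\Lambda}{\Lambda}\Big)^{1/4}.
$$
*If also $\|\operatorname{Cov}_P(x\mid y)\|_{\rm op}\le R^2/\Lambda$ for all $b$ and $y$, one may take $\delta_n=(\log\Lambda)/\sqrt\Lambda$.*

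The proof is in Appendix A.4. The repetition rate affects the constant, but it contributes no additive error. The condition $(1+\theta)\varepsilon<1$ reads as follows.

| Loss $\rho(u)$ | $\theta$ | Rates covered |
|---|---|---|
| $u$ | $1$ | $\varepsilon<1/2$ |
| $u^q$, $0<q<1$ | $(1+\tau/4)^q-(\tau/4)^q$ | any given $\varepsilon<1$, for $q$ small enough |
| $\min(u,\tau)$ | $0$ | every $\varepsilon<1$ |

The pseudo-Huber loss $\sqrt{u^2+\alpha^2}-\alpha$ lies between $u-\alpha$ and $u$. It is therefore covered by the first row, with $\eta+K\alpha$ in place of $\eta$.

The proof only compares the student with one competitor at a time. So for $K=1$ the theorem also holds for any fixed architecture contained in $\mathcal F_\kappa$, with that architecture's approximation error in place of $A_\kappa$.

**Corollary 4.3.** *Consider a sequence of problems as in Theorem 4.2, with $R/r$, $J$, $\varepsilon$ and $\rho$ fixed. Suppose that $n\to\infty$ and that $\kappa\delta_n$, $\eta$ and $A_\kappa$ tend to zero. Put $\bar a=\int a\,dP$. Then*
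$$
\operatorname{Mem}(F)=\bar a+o(1),\qquad \mathbb E\,W_1(F_\#\gamma,G_\#\gamma)\ge(\bar a-o(1))\,r/2,
$$
*whereas*
$$
\operatorname{Mem}(f)\to0,\qquad \mathbb E\,W_1(f_\#\gamma,G_\#\gamma)=o(R).
$$

Under these conditions and with the clipped loss, a teacher that copies 99% of the time has a student that asymptotically never copies and matches the population model.

### 4.3 Localized Memorization and Multimodal Data

The student class is rich enough to keep the real modes of the population.

**Proposition 4.4.** *Let $R=\sqrt d$ and let $P$ be the law of $R(s,v)/\sqrt2$. Here $s$ has a fixed, finitely supported law on the unit sphere of $\mathbb R^k$, and $v$ is independent and uniform on the unit sphere of $\mathbb R^{d-k}$. Let $a$ depend only on $s$. Suppose that $n,B\to\infty$ and $\log(nB)=o(d)$, and put $\kappa=\Lambda^{1/5}$. Then Assumption 4.1 eventually holds with $R/r$ fixed, $\kappa\delta_n\to0$, and $A_\kappa\to0$.*

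See Appendix A.6 for the proof. When $(1+\theta)\varepsilon<1$, Corollary 4.3 shows that each mode is generated with its correct weight, even if only some modes contain repeated samples. Rejecting the teacher's copies would not achieve this. Rejection leaves a law proportional to $(1-a)P$, which underweights the repeated classes.

### 4.4 Severe Teachers and Large Students

**Theorem 4.5.** *Let $P$ be uniform on the sphere of radius $R=\sqrt d$, and let $a\equiv\varepsilon\in(0,1)$. Let $d,n,B\to\infty$, with $n$ and $B$ at most polynomial in $d$. Then $\mathbb E|G(z)-z|=o(R)$. Let $f$ be the generator of an $o(1)$-optimal student.*

*(a) If $\rho(u)=u$ and $1\le\kappa=o(\sqrt\Lambda/\log\Lambda)$, then on any grid $\operatorname{Mem}(f)\to0$ and*
$$
\mathbb E|f(z)-c_\varepsilon z|=o(R),\qquad
c_\varepsilon=\begin{cases}1,&\varepsilon\le2-\sqrt2,\\[2pt] \dfrac{1-\varepsilon}{\sqrt{2\varepsilon-1}},&\varepsilon>2-\sqrt2.\end{cases}
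$$

*(b) If $\rho(u)=u^2$, $K=1$ and $\kappa$ is as in (a), then $\mathbb E|f(z)-(1-\varepsilon)z|=o(R)$.*

*(c) If $\rho(u)=u$ and $\kappa/\sqrt\Lambda\to\infty$, then on any grid $\mathbb E|f(z)-F(z)|=o(R)$ and $\operatorname{Mem}(f)\to\varepsilon$.*

The proof is in Appendix A.5. Part (a) gives an exact boundary between moderate and severe teachers in this model. Part (b) shows that the loss matters, because least-squares regression is biased at every positive rate. Parts (a) and (c) locate the critical budget up to a factor of order $\log\log n$.

## 5 Theoretical Analysis

This section states the ingredients of Theorem 4.2.

### 5.1 Reduction to the Generator

The denoiser is a monotone map, so the flow (1) contracts when it is run backwards.

**Lemma 5.1.** *Let $\mu,\nu$ be compactly supported. Each $(\Psi_b^\nu)^{-1}$ is $1$-Lipschitz. If $Y$ solves (1) for $\mu$, $Y'$ solves (1) for $\nu$, and $Y_B=Y_B'$, then*
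$$
|Y'_b-Y_b|\le\int_b^B|m_{b'}^\nu-m_{b'}^\mu|(Y_{b'})\,db'.
$$

For fixed anchors, put $\mathcal R(g)=\mathbb E_z\,\rho(|g(z)-F(z)|/R)$.

**Lemma 5.2.** *The generator $f$ of an $\eta$-optimal student satisfies $\mathcal R(f)\le\mathcal R(g)+\eta$ for every $g\in\mathcal F_\kappa$.*

Both lemmas are proved in Appendix A.1.

### 5.2 Repetition Barely Moves the Seeds of Fresh Samples

Define
$$
S=(\Psi_B^T)^{-1}\circ\Psi_B^P,\qquad\text{so that}\qquad F\circ S=G,
$$
and put $\delta=\mathbb E_z|S(z)-z|$. The next theorem is the central estimate.

**Theorem 5.3.** *Under Assumption 4.1, for every $\varepsilon<1$ and $n\ge n_0$, we have $\mathbb E\,\delta\le C\delta_n$, with $\delta_n$ as in Theorem 4.2.*

Seeds have norm about $\sqrt d$, and $T$ is at total variation distance about $\bar a$ from $P$. The displacement nevertheless tends to zero, uniformly in $d$.

The reason is that the anchors affect fresh trajectories only briefly. While a noisy sample carries less than $\log n$ nats of information about its source, the anchors average out to the population. Once it carries more, a fresh sample no longer resembles any anchor. The shell and small-ball conditions make the passage between these regimes short, and a martingale bound limits the drift during it. See Appendix A.2 for the proof.

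### 5.3 What a Smooth Student Can Resolve

Let $h_0(z)$ be the posterior probability, given the endpoint $\Psi_B^T(z)$, of the non-repeated part of (2). Let $h_i(z)$ be that of anchor $i$. Then $\sum_{i\ge0}h_i=1$. Under the normalized measure $h_i\gamma$, for $i\ge1$, the output $F(z)$ has the law of $x_i+\xi/B$.

Suppose that $|c_T-1|\le n^{-1/4}\le1/2$, and put $w=(1-\varepsilon)/(1+n^{-1/4})$. The non-repeated part of $T$ then lies between $wP$ and $2P$. Pulling back by $\Psi_B^T$ gives
$$
w\,S_\#\gamma\le h_0\gamma\le2\,S_\#\gamma,\qquad \mathbb E_z h_i\le2/n\quad(i\ge1). \tag{4}
$$
In particular $S_\#\gamma\le\gamma/w$.

**Lemma 5.4.** *If $S_\#\gamma\le\gamma/w$, every $g\in\mathcal F_\kappa$ satisfies $\mathbb E_z|g(Sz)-g(z)|\le(4/w)R\sqrt{\kappa\delta}$.*

**Lemma 5.5.** *Let $q_1,\dots,q_n:\mathbb R^d\to[0,1]$ be locally Lipschitz, with at most $k$ of them positive at any point. If $\mathbb E_zh_i\le2/n$ for $i\ge1$ and $n\ge n_0$, then*
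$$
\sum_{i=1}^n\mathbb E_z\big[h_i\mathbf 1\{q_i=1\}\big]\le\frac1{\sqrt\Lambda}\sum_{i=1}^n\mathbb E_z|\nabla q_i|+\frac{4k}n.
$$

These are proved in Appendix A.3. By (4) and Lemma 5.4, the correct targets keep a share of at least about $1-\varepsilon$ in every region that the student can resolve. By Lemma 5.5, the student cannot fit the remaining targets. The number $\theta$ bounds the influence of targets that it does not fit.

## 6 Conclusion and Discussion

In this model, a smooth consistency student with a robust loss deduplicates its teacher without being told which samples were repeated. The student keeps the teacher's correct targets and treats its copies as outliers. On the sphere, the analysis also gives the repetition rate at which quality begins to fall and the budget at which copying returns.

The results have clear limits. They concern near-minimizers of (3), and they do not show that stop-gradient training reaches one. The teacher and its ODE steps are exact. The non-repeated data are idealized as a population, so Theorem 4.2 is not a sample complexity bound. The rates in $n$ are logarithmic, and we do not know whether the general exponent $1/4$ is optimal. Finally, a vanishing memorization ratio is a statement about samples and is not a privacy guarantee.

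## Appendix A: Proofs

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\operatorname{clip}(t)=\min(1,\max(0,t))$. A concave $\rho$ as in Section 3.3 is subadditive. It also satisfies $\rho(Cu)\le C\rho(u)$ for $C\ge1$, and $\rho(u)\ge\rho(1)\min(1,u)$.

### A.1 Proofs of Lemmas 5.1 and 5.2

*Lemma 5.1.* Since $\nabla m_b^\nu=b\operatorname{Cov}_\nu(x\mid y)\succeq0$, we have $\langle y'-y,\,m_b^\nu(y')-m_b^\nu(y)\rangle\ge0$. So any solution $Y$ for $\mu$ and any solution $Y'$ for $\nu$ satisfy
$$
\tfrac12\tfrac d{db}|Y'_b-Y_b|^2\ge-|Y'_b-Y_b|\;|m_b^\nu-m_b^\mu|(Y_b).
$$
Taking $\mu=\nu$ shows that distances never decrease, which is the first claim. Integrating backwards from $B$ gives the second. ∎

*Lemma 5.2.* Realize every expectation in (3) along the trajectory $\Psi^T_b(z)$. Subadditivity then gives $L_{\rm CD}\ge\mathcal R(f)$.

Given $g\in\mathcal F_\kappa$, put $g_k=g\circ(\Psi^T_{b_k})^{-1}$ for $k<K$. By Lemma 5.1 this student has budget $\kappa$. All terms of its loss vanish except the last, which equals $\mathcal R(g)$. ∎

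### A.2 Proof of Theorem 5.3

By Lemma 5.1,
$$
\mathbb E\,\delta\le\int_0^B\mathbb E\,|m_b^T(y)-m_b^P(y)|\,db, \tag{5}
$$
where $y=bx+\xi$ and $x\sim P$ is independent of the anchors. Put
$$
\ell(x')=\frac{e^{b\langle y,x'\rangle-b^2|x'|^2/2}}{Z_b(y)},\qquad Z_b(y)=\int e^{b\langle y,x'\rangle-b^2|x'|^2/2}\,P(dx').
$$
The posterior of $x$ given $y$ is $\ell P$. We write $\mathbb E_y$ for expectation under it, $m=m_b^P(y)$, $\ell_i=\ell(x_i)$ and $a_i=a(x_i)$. Inside an expectation, $\ell$ and $a$ mean $\ell(x)$ and $a(x)$.

**Step 1: truncation.** By Bayes' rule,
$$
m_b^T-m=\frac{\frac1n\sum_ia_i\ell_i(x_i-m)-\mathbb E_y[a(x-m)]}{\mathbb E_y[1-a]+\frac1n\sum_ia_i\ell_i}.
$$
Let $\chi:[0,\infty)\to[0,1]$ be a cutoff, and put
$$
V=\mathbb E_y[a\,\chi(\ell)(x-m)].
$$
Split the numerator using $1=(1-\chi(\ell))+\chi(\ell)$. Given $y$, the first part is a centered average of independent vectors. Its second moment is at most $4R^2\,\mathbb E_y[\ell(1-\chi(\ell))]/n$.

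The second part is $\frac1n\sum_ia_i\ell_i\chi(\ell_i)(x_i-m)-V$. The denominator is at least $1-\varepsilon+\frac1n\sum_i a_i\ell_i$. So after division, the sum in the second part has norm at most $CR\sum_i\mathbf 1\{\chi(\ell_i)>0\}\min(1,\ell_i/n)$. Averaging over the anchors gives
$$
\mathbb E|m_b^T-m|\le CR\Big(\frac{\mathbb E[\ell(1-\chi(\ell))]}n\Big)^{1/2}+CR\,\mathbb E\big[\mathbf 1\{\chi(\ell)>0\}\min(1,n/\ell)\big]+C\,\mathbb E|V|. \tag{6}
$$
We use a different cutoff in each of three ranges of $b$, separated by
$$
b_-=\frac{\sqrt\Lambda}{4R},\qquad b_+=\frac{16R\sqrt\Lambda}{r^2}.
$$
We will also use the identity
$$
\frac1{\ell(x)}=\int e^{b\langle\xi,x'-x\rangle-b^2|x'-x|^2/2}\,P(dx'). \tag{7}
$$

**Step 2: the range $b\le b_-$.** Take $\chi\equiv0$. Jensen's inequality in (7) gives $\mathbb E\ell\le e^{4b^2R^2}\le n^{1/4}$. This range contributes at most $C\sqrt\Lambda\,n^{-3/8}$ to (5).

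**Step 3: the class is known for $b\ge b_-$.** Any two classes are separated by a slab of width $r$. Testing $y/b$ against the middle hyperplanes identifies the class of $x$, except with probability at most $Je^{-b^2r^2/8}$. Let $\hat a(y)$ be the resulting guess for $a(x)$. Since $\mathbb E_y[a(x-m)]=\mathbb E_y[(a-\hat a)(x-m)]$,
$$
\int_{b_-}^\infty\mathbb E\big|\mathbb E_y[a(x-m)]\big|\,db\le2RJ\int_{b_-}^\infty e^{-b^2r^2/8}\,db\le Cn^{-c}. \tag{8}
$$

**Step 4: the range $b_+\le b\le B$.** Take $\chi\equiv1$. The first term of (6) vanishes, and (8) handles the third.

For the second, split (7) according to whether $|x'-x|\le r$. The near part has expectation at most $\beta$. If $|x'-x|>r$ and $n\ge n_0$, the shell condition gives
$$
\langle x'-x,x\rangle=\tfrac12\big(|x'|^2-|x|^2-|x'-x|^2\big)\le-r^2/4.
$$
Let $E=\{\langle\xi,x\rangle\ge-br^2/8\}$. Then $\Pr(E^c)\le e^{-b^2r^4/(128R^2)}=e^{-2\Lambda b^2/b_+^2}$.

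The integrand of (7) is the density that shifts $\xi$ by $b(x'-x)$. So the far part, multiplied by $\mathbf 1_E$, has expectation at most $\Pr(\langle\xi,x\rangle\ge br^2/8)$, which obeys the same bound. Hence
$$
\mathbb E\min(1,n/\ell)\le n\beta+2n\,e^{-2\Lambda b^2/b_+^2}.
$$
Since $RBn\beta=n^{-2}$, this range contributes at most $Cn^{-c}$.

**Step 5: two martingale estimates.** Put $\lambda=n/\Lambda^2$. From now on $\chi$ is smooth and nondecreasing, equal to $0$ on $[0,\lambda]$ and to $1$ on $[e\lambda,\infty)$.

Couple the noise levels by setting $s=b^2$ and $y=U_s/\sqrt s$, where $U_s=sx+W_s$ and $W$ is a Brownian motion independent of $x$. The innovation $d\overline W=dU-m\,ds$ is a Brownian motion in the filtration of $U$. For fixed $x'$, and for the information density $\iota=\log\ell(x)$, Itô's formula gives
$$
d\ell(x')=\ell(x')\langle x'-m,d\overline W\rangle,\qquad d\iota=\langle x-m,dW\rangle+\tfrac12|x-m|^2\,ds.
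$$

*Occupation time.* In the clock $\int|x-m|^2ds$, the process $\iota$ is a Brownian motion with drift $1/2$, possibly stopped. Its expected total time in an interval $I$ is at most $2|I|$. If $\sup I\le2\Lambda$, we also have
$$
\Pr(\iota\in I,\ |x-m|\le r)\le n^2\beta,
$$
because $\ell\le n^2$ on this event and $m$ depends only on $y$. Therefore $\int_0^{b_+^2}\Pr(\iota\in I)\,ds\le2|I|/r^2+b_+^2n^2\beta$. For $b\ge b_-$ we have $db\le ds/(2b_-)$, so
$$
R\int_{b_-}^{b_+}\Pr(\iota\in I)\,db\le\frac{C|I|}{\sqrt\Lambda}\qquad\text{if }|I|\ge1\text{ and }\sup I\le2\Lambda. \tag{9}
$$

*Energy.* Let $H(u)=\int_0^u\chi$ and $X_s=\int a(x')H(\ell(x'))\,P(dx')$. Since $0\le H(u)\le u$, we have $0\le X_s\le1$. Since $H$ is convex, Itô's formula gives $dX=\langle V,d\overline W\rangle+dA$ with $A$ nondecreasing. Here $|V|\le2R$, so the stochastic integral is a true martingale.

Applying Itô's formula to $X^2$ and using $X\,dA\ge0$ gives $\int_0^\infty\mathbb E|V|^2ds\le1$. Consequently
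$$
\int_{b_-}^{b_+}\mathbb E|V|^2\,db\le\frac1{2b_-}=\frac{2R}{\sqrt\Lambda}. \tag{10}
$$

**Step 6: the range $b_-\le b\le b_+$.** Here $Rb\le C\sqrt\Lambda$. Since $\ell(1-\chi(\ell))\le e\lambda$, the first term of (6) integrates to at most $C/\sqrt\Lambda$. The expectation in the second term is at most
$$
\Pr(|\iota-\Lambda|\le2\log\Lambda)+\Lambda^{-2}.
$$
By (9), that term integrates to at most $C(\log\Lambda)/\sqrt\Lambda$.

It remains to bound $V$. Write $\iota=j(y)+\zeta$, where
$$
j(y)=\tfrac12b^2R^2-\log Z_b(y),\qquad \zeta=b\langle\xi,x\rangle+\tfrac12b^2(|x|^2-R^2).
$$
Given $x$, the first term of $\zeta$ is centered Gaussian with variance at most $C\Lambda$. By the shell condition, the second has absolute value at most $C\sqrt\Lambda$. So $\Pr(|\zeta|>D)\le\Lambda^{-2}$ for $D=C_1\sqrt{\Lambda\log\Lambda}$ and a suitable constant $C_1$.

Let $\Omega=\{|j(y)-\log\lambda|\le D+1\}$. If $j(y)$ lies below this window, then $\chi(\ell)=0$ unless $|\zeta|>D$. If it lies above, then $\chi(\ell)=1$ unless $|\zeta|>D$. Thus
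$$
|V|\le|V|\mathbf 1_\Omega+2R\Pr(|\zeta|>D\mid y)+\big|\mathbb E_y[a(x-m)]\big|.
$$
By (8), the expectations of the last two terms integrate to at most $C\Lambda^{-3/2}$.

Next, $\Pr(\Omega)\le\Pr(|\iota-\log\lambda|\le2D+1)+\Lambda^{-2}$. So (9) gives
$$
\int_{b_-}^{b_+}\Pr(\Omega)\,db\le\frac{CD}{R\sqrt\Lambda}. \tag{11}
$$
By Cauchy–Schwarz, (10) and (11),
$$
\int_{b_-}^{b_+}\mathbb E\big[|V|\mathbf 1_\Omega\big]\,db\le C\sqrt{D/\Lambda}\le C\Big(\frac{\log\Lambda}\Lambda\Big)^{1/4}.
$$
This proves the general bound.

Under the covariance condition, Cauchy–Schwarz gives $|V|\le R/\sqrt\Lambda$ pointwise. Then (11) bounds the last integral by $CD/\Lambda$, and the total is at most $C(\log\Lambda)/\sqrt\Lambda$. ∎

### A.3 Proofs of Lemmas 5.4 and 5.5

*Lemma 5.4.* We use the rotation argument of Maurey and Pisier (Pisier, 1986). For $0<t\le1$, put $z_t=z\cos t+\xi\sin t$ and $g_t(z)=\mathbb E_\xi g(z_t)$. The derivative of $z_t$ in $t$ is a standard Gaussian vector independent of $z_t$. Hence
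$$
\mathbb E|g_t-g|\le t\,\mathbb E\|\nabla g\|_{\rm F}\le t\kappa R.
$$
Gaussian integration by parts gives $\nabla g_t(z)v=\cot t\;\mathbb E_\xi[g(z_t)\langle\xi,v\rangle]$. So $g_t$ is $(2R/t)$-Lipschitz. Therefore
$$
\mathbb E|g\circ S-g|\le(1+1/w)\,t\kappa R+2R\delta/t.
$$
If $0<\delta\le\kappa$, take $t=\sqrt{\delta/\kappa}$. If $\delta>\kappa$, the trivial bound $4R$ suffices. The case $\delta=0$ is immediate. ∎

*Lemma 5.5.* The Gaussian isoperimetric inequality (Borell, 1975) says that a set of measure $p$ has Gaussian perimeter at least $\mathcal I(p)=\varphi(\Phi^{-1}(p))$. The function $\mathcal I$ increases on $[0,1/2]$. For $p\le2/n$ and $n\ge n_0$, it satisfies $\mathcal I(p)\ge p|\Phi^{-1}(p)|\ge p\sqrt\Lambda$.

The $i$th term on the left of the lemma is at most $p_i=\min(\gamma(q_i=1),2/n)$. At most $2k$ indices have $\gamma(q_i>0)>1/2$, and together they contribute at most $4k/n$. For every other index, the coarea formula gives
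$$
\mathbb E|\nabla q_i|\ge\int_0^1\mathcal I(\gamma(q_i>t))\,dt\ge\mathcal I(p_i)\ge p_i\sqrt\Lambda.
$$
Summing over $i$ proves the lemma. ∎

### A.4 Proofs of Theorem 4.2 and Corollary 4.3

*Theorem 4.2.* We have $\mathbb E(c_T-1)^2\le1/n$. So with probability at least $1-n^{-1/2}-n^2\beta$, we have $|c_T-1|\le n^{-1/4}$ and all anchors are more than $r$ apart. Fix such anchors, so that (4) holds. Until the last step, expectations are over the seed.

**Step 1: the student does not fit the copies.** Let
$$
\omega=\mathbb E\big[(1-h_0)\mathbf 1\{|f-F|<r/4\}\big].
$$
If $|f-F|<r/4$ and $|F-x_i|\le r/12$, then $|f-x_i|\le r/3$. Apply Lemma 5.5 to $q_i=\operatorname{clip}(3-6|f-x_i|/r)$. At most one $q_i$ is positive at any point, and $\sum_i|\nabla q_i|\le6\|\nabla f\|_{\rm F}/r$ almost everywhere. We obtain
$$
\omega\le\Pr(|\xi|>Br/12)+\frac{6\kappa R}{r\sqrt\Lambda}+\frac4n.
$$
The first term is at most $\Pr(|\xi|>2\sqrt d)\le e^{-d/2}$. The support of $P$ is covered by $(3R/r)^d$ balls of radius $r$, so the small-ball condition forces $d\ge c\Lambda$. Thus $\omega\le C\min(1,\kappa\delta_n)\le C\rho(\sqrt{\kappa\delta_n})$.

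**Step 2: comparison with a competitor.** Fix $g\in\mathcal F_\kappa$ and put
$$
A=\mathbb E\rho(|g-G|/R),\qquad \Delta=\rho(|f-g|/R),\qquad \mathcal E=\rho(|f-F|/R)-\rho(|g-F|/R).
$$
Subadditivity gives $\mathcal E\ge\Delta-2\rho(|g-F|/R)$ and $\mathcal E\ge-\Delta\ge-\rho(4)$. Where $|f-F|\ge r/4$, concavity gives
$$
-\mathcal E\le\rho(\tau+|f-g|/R)-\rho(\tau)\le\theta\Delta.
$$
Use the first bound with weight $h_0$ and the other two with weight $1-h_0$. By Lemma 5.2,
$$
\eta\ge\mathbb E\,\mathcal E\ge(1+\theta)\,\mathbb E[h_0\Delta]-\theta\,\mathbb E\Delta-2\,\mathbb E\big[h_0\,\rho(|g-F|/R)\big]-\rho(4)\,\omega.
$$

Let $e_0=(4/w)\rho(\sqrt{\kappa\delta})$. By Lemma 5.4 and Jensen's inequality, $e_0$ bounds both $\mathbb E\rho(|f\circ S-f|/R)$ and $\mathbb E\rho(|g\circ S-g|/R)$. From (4) and $F\circ S=G$,
$$
\mathbb E[h_0\Delta]\ge w\,\mathbb E[\Delta\circ S]\ge w(\mathbb E\Delta-2e_0),
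$$
$$
\mathbb E\big[h_0\,\rho(|g-F|/R)\big]\le2\,\mathbb E\rho(|g\circ S-G|/R)\le2(A+e_0).
$$
Combining the last three displays,
$$
\big[(1+\theta)w-\theta\big]\,\mathbb E\Delta\le\eta+4A+8e_0+\rho(4)\,\omega.
$$
The bracket tends to $1-(1+\theta)\varepsilon>0$, so it is at least $c$ for $n\ge n_0$.

**Step 3: averaging over the anchors.** For any anchors, $\mathbb E\rho(|f-G|/R)\le A+\mathbb E\Delta$. On the excluded event we use $\Delta\le\rho(4)$, which costs at most $Cn^{-1/2}\le C\rho(\sqrt{\kappa\delta_n})$. By Jensen's inequality and Theorem 5.3, the average of $e_0$ is at most $C\rho(\sqrt{\kappa\delta_n})$. Taking the infimum over $g$ finishes the proof. ∎

*Corollary 4.3.* By Theorem 4.2, $|f-G|/R\to0$ in probability. Its second moment is bounded, so $\mathbb E|f-G|=o(R)$. This gives the student's Wasserstein bound.

Since $G(z)$ has the law of $x+\xi/B$, it is within $r$ of some anchor with probability at most $n\beta$. Hence $\operatorname{Mem}(f)\le n\beta+\Pr(|f-G|>r/2)\to0$.

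The anchors have expected total weight $\bar a+o(1)$ in $T$, and $|\xi|/B\le r/12$ with probability tending to one. The non-repeated part of $T$ puts mass at most $Cn\beta$ within distance $r$ of the anchors, also after adding noise. This gives $\operatorname{Mem}(F)=\bar a+o(1)$. The teacher's Wasserstein bound follows by testing with the $1$-Lipschitz function $x\mapsto\min(r,\min_i|x-x_i|)$. ∎

### A.5 Proof of Theorem 4.5

Expectations and probabilities are over both anchors and seed. We write "w.h.p." for "with probability tending to one".

**Preliminaries.** Take $r=R/2$. Balls of this radius have mass at most $e^{-cd}$, so Assumption 4.1 holds for large $d$.

The posterior is invariant under rotations that fix $y$. Its coordinate along $y$ has density proportional to $e^{b|y|t}(1-t^2/d)^{(d-3)/2}$. This density is $\frac{d-3}{d}$-strongly log-concave, so its variance is at most $d/(d-3)$. By symmetry, the variance in each orthogonal direction is at most $d/(d-1)$.

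So the posterior covariance has norm at most $2$, and Theorem 5.3 holds with $\delta_n=(\log\Lambda)/\sqrt\Lambda$. Also $m_b^P(y)$ is a multiple of $y$, with a factor in $[0,2b]$. Hence $G(z)$ is a positive multiple of $z$. Its norm is distributed as $|x+\xi/B|$, so $\mathbb E|G(z)-z|=o(R)$.

Let $g_0$ be the projection onto the ball of radius $R$. Then $g_0\in\mathcal F_1$ and $\mathbb E|g_0(z)-z|=o(R)$. Here $c_T=1$ and $h_0\gamma=(1-\varepsilon)S_\#\gamma$. Using $F\circ S=G$ and $B\to\infty$, we get
$$
\mathbb E\big[h_0|F-g_0|\big]+\sum_{i=1}^n\mathbb E\big[h_i|F-x_i|\big]=o(R). \tag{12}
$$
Put $e_i=x_i/R$. W.h.p., $|\langle e_i,e_j\rangle|\le d^{-1/3}$ for all $i\ne j$.

**Parts (a) and (b).** Let $g\in\mathcal F_\kappa$, possibly depending on the anchors. Fix $\alpha>0$ and put
$$
q_i=\operatorname{clip}\big(2|\langle g,e_i\rangle|/(\alpha R)-1\big).
$$
If $k$ of these are positive at one point, near-orthogonality gives $k\alpha^2/4\le4(1+kd^{-1/3})$. So $k\le32/\alpha^2$ for large $d$. Since $\kappa=o(\sqrt\Lambda)$, Lemma 5.5 yields
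$$
\sum_{i=1}^n\mathbb E\big[h_i\mathbf 1\{|\langle g,e_i\rangle|\ge\alpha R\}\big]\to0.
$$
This holds for every $\alpha$. Combining it with (12) and the bounded fourth moment of $|F|/R$, we find for $p\in\{1,2\}$ that
$$
\mathbb E\frac{|g-F|^p}{R^p}=\mathbb E\Big[h_0\frac{|g-g_0|^p}{R^p}+(1-h_0)\Big(1+\frac{|g|^2}{R^2}\Big)^{p/2}\Big]+o(1).
$$
We have $\kappa\delta_n\to0$. So by Lemma 5.4, the functions multiplying $h_0$ and $1-h_0$ change by $o(1)$ in $L^1$ when composed with $S$. We may therefore replace $h_0$ by $1-\varepsilon$. With $\hat z=z/|z|$, this gives
$$
\mathbb E\frac{|g-F|^p}{R^p}=\mathbb E\,\psi_p(g/R,\hat z)+o(1),\qquad\psi_p(v,e)=(1-\varepsilon)|v-e|^p+\varepsilon(1+|v|^2)^{p/2}.
$$

For a unit vector $e$, the function $\psi_p(\cdot,e)$ is strictly convex, and its minimizer is $te$ for some $t\in[0,1]$. For $p=2$, we get $t=1-\varepsilon$. For $p=1$, the derivative on $0<t<1$ is
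$$
-(1-\varepsilon)+\frac{\varepsilon t}{\sqrt{1+t^2}}.
$$
It is negative throughout this interval exactly when $\varepsilon\le2-\sqrt2$. Otherwise it vanishes at $t=(1-\varepsilon)/\sqrt{2\varepsilon-1}$. So $t=c_\varepsilon$.

Compare $f$ with $tg_0\in\mathcal F_1$. For $p=1$ we use Lemma 5.2. For $p=2$ and $K=1$, the loss is $\mathbb E_z|f-F|^2/R^2$ by definition. In both cases $\mathbb E\psi_p(f/R,\hat z)\le\min\psi_p+o(1)$.

The value $\psi_p(v,e)$ depends only on $\langle v,e\rangle$ and the norm of the orthogonal part of $v$. These range over a fixed compact planar set. So near-minimality forces $\mathbb E|f/R-t\hat z|\to0$.

Finally, $\max_i|\langle z,e_i\rangle|=o(R)$ w.h.p. So $f(z)$ is w.h.p. at distance at least $R-o(R)$ from every anchor, and $\operatorname{Mem}(f)\to0$.

**Part (c).** We identify the seeds that the teacher maps to anchors, and then build a generator that imitates it.

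Use the time $u=Rb$. Let $Y_u$ be the teacher's trajectory from $z$, and let $\pi_i$ be the posterior probability of anchor $i$. Define $u_*$ by $\Phi(-u_*)=1/n$, so that $u_*\sim\sqrt{2\Lambda}$. Put
$$
y_i(u)=\langle Y_u,e_i\rangle,\qquad v_i=u_*(y_i-u_*),\qquad u_1=8\sqrt\Lambda,\qquad e^{-v_*}=\log\frac1{1-\varepsilon}.
$$

The variables $t_i=\langle x_i,\hat z\rangle$ are independent and $1$-sub-Gaussian. Their density is $(1+o(1))\varphi(t)$, uniformly on $|t|\le d^{1/5}$. W.h.p. $\big||z|/R-1\big|\le d^{-1/3}$ and $\max_i|t_i|\le2\sqrt\Lambda$, and then $v_i(0)=u_*(t_i-u_*)+o(1)$.

For fixed $v$ we have $n\Pr(t_i>u_*+v/u_*)\to e^{-v}$. So the two largest $v_i(0)$ converge in law to the two largest points of a Poisson process with intensity $e^{-v}dv$. In particular,
$$
\Pr\big(\max_iv_i(0)>v_*\big)\to\varepsilon. \tag{13}
$$

*Step 1: the flow up to time $u_1$.* We have $|Y_u-z|\le u$. By near-orthogonality and the form of $m_b^P$, w.h.p. the following holds for all $i$ and all $u\le u_1$:
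$$
\frac{dy_i}{du}=\pi_i+O(d^{-1/3}),\qquad\pi_i=\frac{\varepsilon\,e^{uy_i-u^2/2}}{nM},\qquad M=(1-\varepsilon)Z_b(Y_u)+\frac\varepsilon n\sum_je^{uy_j-u^2/2}. \tag{14}
$$
Any power of $\Lambda$ times $d^{-1/3}$ tends to zero. Since $\pi_i$ is increasing in $y_i$ for the common denominator $M$, w.h.p. the index of the largest $y_i$ does not change on $[0,u_1]$.

The density estimate and $|Y_u|/R=1+O(d^{-1/3})$ give $Z_b(Y_u)\ge1-o(1)$. By (14), $uy_j(u)\ge ut_j-o(1)$. So, uniformly on $[0,u_1]$,
$$
M\ge(1-o(1))\big[1-\varepsilon+\varepsilon Q(u)\big],\qquad Q(u)=\frac1n\sum_je^{ut_j-u^2/2}\,\mathbf 1\{0\le t_j\le u_*\}.
$$
Fix $s$ and put $u=u_*+s$. The mean of $Q(u)$ tends to $\Phi(-s)$. Its variance is at most $\frac2ne^{u^2}\Phi(u_*-2u)=O(1/u_*)$. Hence $Q(u_*+s)\to\Phi(-s)$ in probability.

*Step 2: coordinates that start below $v_*$ stay bounded.* Fix $v_-<v_*$, and choose $v_+$ with $e^{-v_+}<e^{-v_-}-e^{-v_*}$. Recall that $1/n\le\varphi(u_*)/u_*$. While $v_i\in[v_-,v_+]$, equation (14) gives, with $s=u-u_*$,
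$$
-\frac d{du}e^{-v_i}\le\frac{\varepsilon\,\varphi(s)\,e^{C'|s|/u_*}}M+O(u_*d^{-1/3}),
$$
where $C'=\max(|v_-|,|v_+|)$. Insert the lower bound on $M$ and integrate over $[0,u_1]$. The result does not depend on $i$. By dominated convergence, it tends in probability to
$$
\int_{\mathbb R}\frac{\varepsilon\,\varphi(s)}{1-\varepsilon+\varepsilon\Phi(-s)}\,ds=\log\frac1{1-\varepsilon}=e^{-v_*}.
$$
So w.h.p. no coordinate crosses from $v_-$ to $v_+$. Thus $y_i(u_1)>u_*+1$ implies $v_i(0)>v_-$.

*Step 3: the copied anchor is visible at time $u_1$.* Fix nearly orthogonal anchors. Given $y\sim T_b$, guess anchor $i$ if it is the only index with $\langle y,e_i\rangle>u/2$, and guess the population otherwise. This rule errs with probability at most $n(e^{-u^2/32}+e^{-d/32})$.

A draw from the posterior errs at most twice as often as any rule. Also $|m_b^T-x_i|\le2R(1-\pi_i)$. Therefore
$$
\sum_{i=1}^n\frac\varepsilon n\int_{u_1/R}^B\mathbb E_\xi\big|m_b^T(bx_i+\xi)-x_i\big|\,db\le4n\int_{u_1}^{RB}\big(e^{-u^2/32}+e^{-d/32}\big)\,du\to0.
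$$
Apply Lemma 5.1 with $\mu=\delta_{x_i}$, whose trajectories are $bx_i+\xi$, and with $\nu=T$. Draw $(i,z)$ from the probability measure $h_i(z)\gamma(dz)/\varepsilon$. Then $Y_{u_1}=u_1e_i+\xi+o(1)$ in probability, with $\xi$ standard Gaussian. So under this measure, w.h.p. $y_i(u_1)$ is the largest coordinate and exceeds $u_*+1$.

*Step 4: the competitor.* Put $\alpha=8u_*/\kappa$, which tends to zero, and define
$$
q_i(z)=\operatorname{clip}\Big(\frac{v_i(0)-\max\big(v_*,\max_{j\ne i}v_j(0)\big)}\alpha\Big),\qquad g=g_0+\sum_iq_i\,(x_i-g_0).
$$
At most one $q_i$ is positive at any point. So $|g|\le R$ and $\|\nabla g\|_{\rm F}\le R+4Ru_*/\alpha\le\kappa R$. Thus $g\in\mathcal F_\kappa$.

By Steps 1–3, under the weights $h_i$, w.h.p. $v_i(0)$ is the largest coordinate and exceeds $v_-$. The Poisson limit has no ties and no point at $v_*$. Letting $v_-\uparrow v_*$ therefore gives
$$
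\sum_{i=1}^n\mathbb E[h_i(1-q_i)]\to0.
$$
By (13), $\mathbb E\sum_iq_i\le\varepsilon+o(1)$, while $\sum_{i\ge1}\mathbb Eh_i=\varepsilon$. Hence $\mathbb E[h_0\sum_iq_i]\to0$.

With (12), these two limits give $\mathbb E|g-F|=o(R)$. Lemma 5.2 then gives $\mathbb E|f-F|=o(R)$. The teacher's output is within $r/12$ of an anchor with probability $\varepsilon+o(1)$. It is farther than $r$ from all anchors with probability $1-\varepsilon+o(1)$. So $\operatorname{Mem}(f)\to\varepsilon$. ∎

### A.6 Proof of Proposition 4.4

The law $P$ lies on the sphere of radius $R$. Take the values of $s$ as the classes. Choose $r\le R/4$, a fixed multiple of $R$, below the distances between their convex hulls. The second block shows that balls of radius $r$ have mass at most $e^{-cd}$. So Assumption 4.1 eventually holds. Clearly $\Lambda^{1/5}\delta_n\to0$.

Since $P$ is a product, the flow (1) splits, and $G(z)=(G_1(z_1),G_2(z_2))$. As in Appendix A.5, rotational symmetry gives $\mathbb E|G_2-z_2/\sqrt2|=o(R)$. Let $g_2$ be the projection of $z_2/\sqrt2$ onto the ball of radius $R$.

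In the time $u=Rb$, the flow $Y_u$ of the first block does not depend on $d$, and $G_1/R=Y_{RB}/(RB)$. Moreover,
$$
\mathbb E\Big|\frac d{du}\frac{Y_u}u\Big|=\frac{\mathbb E\big|\mathbb E[\xi\mid y]\big|}{u^2}\le\frac{\sqrt k}{u^2}.
$$
So $G_1/R$ converges in $L^1$ to a fixed map on $\mathbb R^k$, whose values have norm $1/\sqrt2$.

Given $\alpha>0$, choose a Lipschitz map $g_1$ with $|g_1|\le1$ that is within $\alpha$ of this limit in $L^1$. Its Lipschitz constant does not depend on $d$. Since $\kappa\to\infty$, the map $(Rg_1,g_2)$ eventually lies in $\mathcal F_\kappa$. By Jensen's inequality, $\limsup A_\kappa\le\rho(\alpha)$. Letting $\alpha\to0$ completes the proof. ∎
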